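# Exact Regret Laws for Differentially Private Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotically optimal regret, including its leading constant, of differentially private stochastic bandits over an arbitrary compact class of models. Suppose the horizon is unknown and the $t$-th user is promised $\epsilon_t$-differential privacy, where $\epsilon_1\ge\epsilon_2\ge\cdots$ and $\sum_t\epsilon_t=\infty$. Then the optimal regret is
$$\kappa\sum_{t\le T}\frac1{\epsilon_1+\dots+\epsilon_t},$$
where $\kappa$ is the value of an explicit allocation program. If instead all users receive the same $f$-differential privacy guarantee, the optimal regret is $c\log T$, and $c$ depends on $f$ only through its worst-case privacy loss. Hence approximate, Gaussian and Rényi privacy are free to first order on every such class. The constant is also unchanged when each individual supplies $m$ rewards. The results cover arbitrary bounded rewards, structured and contextual bandits, and episodic reinforcement learning.

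## 1 Introduction

In the stochastic $K$-armed bandit problem, a learner meets a stream of users, assigns an arm to each, and sees a random outcome. In clinical trials and advertising these outcomes are personal, and later assignments can reveal them. Differential privacy (DP) limits that leakage.

Without privacy, the optimal regret is $c\log T$, and $c$ is known both for independent arms (Lai and Robbins 1985; Burnetas and Katehakis 1996) and for structured problems (Graves and Lai 1997). We give the private counterpart of this theory.

Our starting point is Tossou and Dimitrakakis (2016). They proposed a horizon-free algorithm whose successive releases spend less and less privacy, so that late users of an arm are better protected than early ones. Their work leads to three questions.

1. What does it cost to promise protection that keeps improving, when the horizon is unknown?
2. They sought a merely additive cost under $(\epsilon,\delta)$-DP. Which guarantees leave the optimal leading term intact, and what do the others cost?
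3. They asked whether the cost can be sublinear in $m$ when one individual supplies $m$ rewards. Can it?

We answer all three with exact constants.

### 1.1 Related Work

Mishra and Thakurta (2015) gave the first private stochastic bandit algorithms. Tossou and Dimitrakakis (2016) state a bound equal to that of UCB plus a constant. The leading constant of UCB is not optimal, and we do not rely on their analysis. Under pure DP with a common budget, the optimal order is $\sum_a\log T/\min\{\Delta_a,\epsilon\}$ (Shariff and Sheffet 2018; Sajed and Sheffet 2019). Azize and Basu (2022) brought total variation into the lower bounds. Under concentrated DP, the privacy term is of lower order than an order-optimal leading term (Azize and Basu 2024).

The closest work is Azize et al. (2025). For independent Bernoulli arms and a common pure budget, they identify the optimal constant and attain it up to any fixed factor greater than one. Jourdan and Azize (2025) and Chen et al. (2026) study best-arm identification. We know of no published exact regret constant for general rewards, structured classes, general guarantees or varying budgets. Personal budgets were introduced for static data by Jorgensen, Yu and Cormode (2015) and Alaggan, Gambs and Kermarrec (2016).

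Several of our tools come from earlier work:

- The divergence and the intermediate change of measure follow Azize et al. (2025) and Jourdan and Azize (2025).
- Clipped likelihood ratios go back to Huber (1965) and, for privacy, to Canonne et al. (2019).
- Estimating a model and then testing it follows Dong and Ma (2023).
- Our randomized threshold is a form of the canonical noise of Awan and Vadhan (2023).

### 1.2 Our Contributions

- We find the exact regret for every nonincreasing budget sequence (Theorem 3.3). With constant budgets this is a Graves–Lai theorem for pure DP. For convergent budgets in any order, we characterize the attainable per-round regrets (Theorem 3.4).
- We find the exact constant under every $f$-DP guarantee (Theorem 3.5). A guarantee is free on all problems if and only if it does not imply pure DP.
- We show that repeated participation does not change the constant (Corollary 3.1).

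The constants are tight at every model, including models with tied arms or a discontinuous optimal allocation. For the standard classes, one policy attains them at all models simultaneously (Lemma 4.1).

## 2 Preliminaries

### 2.1 Multi-Armed Bandit

There are $K$ arms and a Polish space $\mathcal X$ of observations. A *model* $M=(M_1,\dots,M_K)$ gives the law of the observation for each arm. The learner knows a class $\mathcal M$ containing the true model. We assume throughout that:

- $\mathcal M$ is compact under weak convergence;
- the mean reward $\mu_a(M)\in[0,1]$ is continuous on $\mathcal M$ and depends only on $M_a$.

The class of all reward laws on $[0,1]$ qualifies, as does every closed subclass. Write $\mu^*=\max_a\mu_a$, $\Delta_a=\mu^*-\mu_a$ and $Ph=\int h\,dP$.

A policy chooses the arm $a_t$ from earlier arms and observations, without knowing the horizon. Its per-round and cumulative regrets are
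$$r_t(M)=\mathbb E_M\Delta_{a_t}(M),\qquad R_T(M)=\sum_{t\le T}r_t(M).$$
Terms written with $O(\cdot)$ or $o(\cdot)$ may depend on the model.

### 2.2 Differential Privacy

Row $t$ of a *table* lists the observation that user $t$ would give under each arm. Running a policy on a table produces a random sequence of arms.

**Definition 2.1.** A policy is *$(\epsilon_t)$-private* if $\Pr(S)\le e^{\epsilon_t}\Pr'(S)$ for any two tables that differ only in row $t$ and any measurable set $S$ of arm sequences. The budgets are public.

**Definition 2.2.** A *guarantee* is a continuous, concave, nondecreasing function $g:[0,1]\to[0,1]$ with $g(u)\ge u$, $g(1/2)>1/2$, and
$$v\le g(u)\iff 1-u\le g(1-v).\tag{2.1}$$
A policy is *$g$-private* if $\Pr(S)\le g(\Pr'(S))$ for any two tables that differ in one row and any $S$. The *worst-case loss* of $g$ is
$$\epsilon_g=\log\sup_{u>0}\frac{g(u)}u=\log\lim_{u\downarrow0}\frac{g(u)}u\in(0,\infty].$$

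This is $f$-DP for the symmetric trade-off function $f=1-g$ (Dong, Roth and Su 2022), with only perfect privacy excluded. A $g$-private policy is $\epsilon_g$-DP. Gaussian DP and $(\epsilon,\delta)$-DP with $\delta>0$ have $\epsilon_g=\infty$. Every concentrated or finite-order Rényi guarantee is implied by some Gaussian one.

### 2.3 The Allocation Program

For $\epsilon\in(0,\infty]$, let
$$d_\epsilon(P,Q)=\sup\{Ph-\log Qe^h:\ h\text{ continuous},\ h\ge0,\ \sup h<\epsilon\}.$$
By the Donsker–Varadhan formula, $d_\infty=\mathrm{KL}$.

**Lemma 2.1.** For finite $\epsilon$,
$$d_\epsilon(P,Q)=\min_R\{\epsilon\,\mathrm{TV}(P,R)+\mathrm{KL}(R\|Q)\},$$
and some minimizer satisfies $e^{-\epsilon}\le dR/dQ\le e^\epsilon$.

The models *confusing* for $M$ are
$$\mathcal C(M)=\{Q\in\mathcal M:\ Q_a=M_a\text{ for all optimal arms }a\text{ of }M,\ \ \mu^*(Q)>\mu^*(M)\}.$$
For a divergence $D$, with the convention $0\cdot\infty=0$, set
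$$c_D(M)=\inf\Big\{\sum_an_a\Delta_a(M):\ n\in[0,\infty)^K,\ \ \sum_an_aD(M_a,Q_a)\ge1\ \ \forall Q\in\mathcal C(M)\Big\}.$$
Our constants are
$$c_\epsilon=c_{d_\epsilon},\qquad \kappa_\epsilon=\epsilon\, c_\epsilon\quad(0<\epsilon<\infty),\qquad\kappa_0=c_{\mathrm{TV}}.$$
Thus $c_\infty$ is the non-private Graves–Lai constant.

Each of these divergences is lower semicontinuous and vanishes only when $P=Q$. The closure of $\mathcal C(M)$ is compact and excludes $M$, because each member raises some suboptimal arm's mean to at least $\mu^*(M)$. So the constants are finite.

**Definition 2.3.** A set $\mathcal S\subseteq\mathcal M$ is *tame* if it is a countable union of compact sets, on each of which the restriction of $c_D$ is lower semicontinuous.

Every singleton is tame, and Section 4 shows that the whole class is tame in the standard cases. By taking finite unions, we may write a tame set as $\bigcup_k\mathcal K_k$, with increasing compact sets of this kind.

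## 3 Private Stochastic Multi-Armed Bandits

Our algorithm plays a candidate arm and occasionally probes a user. It combines many probes into one private bit, which says whether the candidate may be kept. The bit thresholds a *minimum* of test statistics, and a minimum is no more sensitive than its terms. Ruling out many alternative models therefore costs no more privacy than ruling out one.

We treat two regimes together.

| Regime | Weight $w_t$ | Range $B$ | Divergence $D$ | Constant $c_D$ |
|---|---|---|---|---|
| (P) budgets $0<\epsilon_t<\infty$, $\epsilon_t\to\epsilon<\infty$ | $\epsilon_t$ | $1$ | $d_\epsilon/\epsilon$, or TV if $\epsilon=0$ | $\kappa_\epsilon$ |
| (G) common guarantee $g$ | $1$ | $\epsilon_g$ | $d_{\epsilon_g}$ | $c_{\epsilon_g}$ |

Let $w=\lim w_t$, and let $\mathcal H$ be the set of continuous $h\ge0$ with $\sup h<B$. Put $\psi_v(Q,h)=v^{-1}\log Qe^{vh}$ for $v>0$, and $\psi_0(Q,h)=Qh$. In both regimes,
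$$D(P,Q)=\sup_{h\in\mathcal H}\{Ph-\psi_w(Q,h)\}.\tag{3.1}$$

### 3.1 The DP-Certify Algorithm

The inputs are a tame set $\mathcal S=\bigcup_k\mathcal K_k$ and rates $p_t\ge0$ such that $p_t\to0$ and the *clock*
$$I_t=\sum_{s\le t}w_sp_s$$
tends to infinity. The *block* $(\ell,\ell']$ consists of the rounds with $\ell<I_t\le\ell'$. Its *mass* $\Lambda$ is the sum of $w_tp_t$ over these rounds.

To *probe a block with allocation $n$*, make each round $t$, independently, a probe of arm $a$ with probability $n_ap_t$. Let $\xi_{t,a}$ indicate this event. A probe of $a$ plays $a$ and records the observation $x_t$. Every other round plays the candidate and discards the observation. We call a block's output *private* if it meets the regime's requirement conditionally on the indicators.

Fix continuous functions $\chi_i:\mathcal X\to[0,1]$ that determine weak convergence, and metrize $\mathcal M$ by
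$$\varrho(M,Q)=\sum_a\sum_{i\ge1}2^{-i}|M_a\chi_i-Q_a\chi_i|.$$
We need three components.

**Lemma 3.1 (estimate).** Suppose a block of mass $\Lambda>0$ is probed with $n_a=n>0$ for every arm. There is a private estimate $\hat M\in\mathcal M$ such that, for every $\sigma>0$,
$$\Pr_M(\varrho(\hat M,M)>\sigma)\le C_\sigma e^{-n\Lambda/C_\sigma}.$$
The constant $C_\sigma$ does not depend on $M$, $n$ or the block.

**Lemma 3.2 (gate).** For each $B'\in(0,B)$ there is a nondecreasing $\phi:\mathbb R\to[0,1]$, with $\phi(y)\le e^y$ and $\phi(+\infty)=1$, that has the following property. If changing row $t$ changes a statistic $Y$ by at most $B'w_t$, then a coin of bias $\phi(Y)$ is private.

**Definition 3.1.** A *level-$k$ certificate for arm $b$* consists of an allocation $n$, a number $\tau>0$, and finitely many tests $(h^i_a,s^i_a)_{a\le K}$ with $h^i_a\in\mathcal H$ and $s^i_a\in\mathbb R$. We require that every $Q\in\mathcal M$ with $\Delta_b(Q)\ge1/k$ has an index $i$ such that
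$$\psi_v(Q_a,h^i_a)\le s^i_a\quad\text{for all }a\text{ and all }v\ge0\text{ with }|v-w|\le\tau.\tag{3.2}$$
The certificate *fits* $M$ if
$$\min_i\sum_an_a(M_ah^i_a-s^i_a)>1\qquad\text{and}\qquad\sum_an_a\Delta_a(M)<c_D(M)+1/k.\tag{3.3}$$
An empty minimum is $+\infty$.

**Lemma 3.3 (library).** For each $k$ there are a finite library of level-$k$ certificates and a radius $\sigma_k>0$ with the following property. Whenever the set
$$U_k(b,\hat M)=\{M\in\mathcal K_k:\ \Delta_b(M)=0,\ \varrho(M,\hat M)\le\sigma_k\}$$
is nonempty, one library certificate for $b$ fits all its members.

Let $\tau_k>0$ be at most every $\tau$ in the library. Let $\phi_k$ be a gate for some $B'<B$ that bounds all its test functions. For $k\ge2$, put $\gamma_k=(1+1/k)^3/(1-1/k)$.

> **Algorithm 1: DP-Certify**
>
> Set $k=2$, $\ell=\ell^*(2)$, candidate $b=1$ and mode TEST. Play $b$ while $I_t\le\ell$. Then repeat the following *epoch*.
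>
> **If the mode is TEST:**
> 1. Probe the pilot block $(\ell,\ell+\ell/k^2]$ with allocation $1/k$ per arm, and compute $\hat M$.
> 2. If $U_k(b,\hat M)$ is empty, play $b$ on $(\ell+\ell/k^2,\ell+\ell/k]$ and *fail*.
> 3. Otherwise take a library certificate for $b$ that fits this set. Probe $(\ell+\ell/k^2,\ell+\ell/k]$ with allocation $\gamma_kn$, and compute over this block
> $$Y_i=\sum_{t,a}\xi_{t,a}w_t\big(h^i_a(x_t)-s^i_a\big),\qquad\theta=(1+1/k)^2\ell/k.$$
> *Pass* with probability $\phi_k(\min_iY_i-\theta)$, and otherwise *fail*.
> 4. After a failure, set the next mode to RESET.
>
> **If instead the mode is RESET:** probe $(\ell,\ell+\ell/k]$ with allocation $k^2$ per arm, and compute $\hat M$. Replace $b$ by an optimal arm of $\hat M$, and set the next mode to TEST.
>
> **In either case,** set $\ell\leftarrow\ell+\ell/k$. If $\ell\ge\ell^*(k+1)$, increase $k$ by one.

It remains to specify $\ell^*(k)$. Let $N_k$ be the maximum of $Kk^2$ and the values $\gamma_k\sum_an_a$ over the library. Choose $\ell^*(k)\ge k^3$ so that both of the following hold for every $\ell\ge\ell^*(k)$.

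- **(a)** Every round with $I_t>\ell$ has $w_tp_t\le1$, $|w_t-w|\le\tau_k$ and $p_t\le e^{-N_k}$.
- **(b)** Suppose the true model lies in $\mathcal K_k$ and $b$ is optimal. Then, with probability at least $1-1/(kN_k)$, a TEST epoch has pilot error at most $\sigma_k$ and passes.

Appendix A.5 shows that such a choice exists. By (a), a round is probed with probability at most $p_t\log(1/p_t)<1$, read as $0$ when $p_t=0$. So the algorithm is well defined.

**Theorem 3.1.** Algorithm 1 is $(\epsilon_t)$-private in regime (P) and $g$-private in regime (G).

*Proof.* Change row $t$. Block boundaries are deterministic, so at most one block can read this row. Condition on all earlier block outputs and on all probing indicators through this block. These have the same law under both tables, and they determine all arms played through the end of the block.

The block releases at most one estimate or one bit. This output is private by Lemma 3.1 or 3.2, since $\min_iY_i$ changes by at most $B'w_t$. Everything later depends on row $t$ only through this output. Averaging over the conditioning finishes the proof, using the concavity of $g$ in regime (G). ∎

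In particular, a user remains protected even if it is known that they were probed.

**Theorem 3.2.** As $t\to\infty$, Algorithm 1 satisfies
$$r_t(M)\le(c_D(M)+o(1))\,p_t+O(e^{-I_t})\qquad\text{for every }M\in\mathcal S,$$
$$r_t(Q)\le p_t\log(1/p_t)+O(e^{-I_t})\qquad\text{for every }Q\in\mathcal M.$$

*Proof sketch.* A suboptimal candidate passes a test with probability at most $e^{-\theta}$, and the thresholds add up to the clock. An optimal candidate nearly always passes, at the cost given by (3.3). The full proof is in Appendix A.5. ∎

### 3.2 The Optimal Regret

The lower bounds rest on a private divergence decomposition. Let $\mathbb P^T_M$ be the law of the first $T$ arms under $M$.

**Lemma 3.4.** Every $(\epsilon_t)$-private policy satisfies
$$\mathrm{KL}(\mathbb P^T_M\|\mathbb P^T_Q)\le\sum_{t\le T}\sum_a\Pr_M(a_t=a)\,d_{\epsilon_t}(M_a,Q_a).$$

Write
$$E_t=\epsilon_1+\dots+\epsilon_t,\qquad H_T=\sum_{t\le T}1/E_t.$$
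Call a policy *consistent* if $R_T(Q)=O(\sum_{t\le T}E_t^{\eta-1})$ for every $Q\in\mathcal M$ and $\eta>0$. For constant budgets this is the usual condition $R_T(Q)=O(T^\eta)$, which is also what consistency means in regime (G).

**Theorem 3.3 (decreasing budgets).** Let $\epsilon_1\ge\epsilon_2\ge\dots>0$ be finite, with limit $\epsilon\ge0$ and $E_t\to\infty$.

1. Every consistent $(\epsilon_t)$-private policy has $\limsup_TR_T(M)/H_T\ge\kappa_\epsilon(M)$ at every $M\in\mathcal M$.
2. For every tame $\mathcal S$, one consistent $(\epsilon_t)$-private policy has $r_t(M)\le(\kappa_\epsilon(M)+o(1))/E_t$ at every $M\in\mathcal S$.

Consequently, at **every** $M\in\mathcal M$,
$$\min_{\text{consistent private policies}}\ \limsup_{T\to\infty}\frac{R_T(M)}{H_T}=\kappa_\epsilon(M).$$

The condition $E_t\to\infty$ is necessary. Otherwise, arm probabilities under any two models are within a factor $e^{\sup_tE_t}$. If the two models share no optimal arm, the sum of their regrets is then linear.

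For per-round regret, the budgets need not be monotone.

**Theorem 3.4 (budgets in any order).** In regime (P), take any positive sequence $p_t\to0$ and put
$$\lambda=\limsup_{t\to\infty}\frac{\log(1/p_t)}{\sum_{s\le t}\epsilon_sp_s}.$$
Consider the private policies with $r_t(Q)\le p_t^{1-o(1)}$ for every $Q\in\mathcal M$.

1. If $\lambda<\infty$, the least value of $\limsup_tr_t(M)/p_t$ is $\lambda\kappa_\epsilon(M)$. One policy attains it throughout any given tame set.
2. If $\lambda=\infty$ and $\kappa_\epsilon(M)>0$, no such policy has $r_t(M)=O(p_t)$.

**Theorem 3.5 (every guarantee).** For every guarantee $g$, every consistent $g$-private policy satisfies
$$\liminf_{T\to\infty}\frac{R_T(M)}{\log T}\ge c_{\epsilon_g}(M)\qquad\text{for all }M\in\mathcal M.$$
For every tame $\mathcal S$, one consistent $g$-private policy has $R_T(M)/\log T\to c_{\epsilon_g}(M)$ for all $M\in\mathcal S$.

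So when $\epsilon_g=\infty$, the optimal constant is the non-private one on every class. When $\epsilon_g<\infty$, it is strictly larger on some Bernoulli instances, because $d_{\epsilon_g}\le\epsilon_g$ while KL is unbounded.

**Corollary 3.1 (repeated users).** Suppose each individual appears in at most $m$ rounds, in a fixed but arbitrary order, and identities are public. Theorem 3.5 holds with the same constant when $g$-privacy must protect all of an individual's rows together.

## 4 Examples

**Lemma 4.1.** In both regimes, the whole class $\mathcal M$ is tame in each of the following cases.

1. $\mathcal X$ is finite, $\mathcal M$ is closed and semialgebraic, and each $\mu_a$ is linear in $M_a$.
2. $\mathcal M$ consists of all $K$-tuples of reward laws on $[0,1]$.

The first case includes linear, Lipschitz and weakly unimodal bandits with Bernoulli rewards. It includes finite contextual bandits, where an arm is a published map from contexts to actions and the observation is the context and the reward. It also includes finite episodic Markov decision processes, where an arm is a published deterministic policy and the observation is one user's trajectory.

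The second case is the setting of Tossou and Dimitrakakis. There the program separates across arms:
$$c_D(M)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_{\inf}(M_a,\mu^*)},\qquad D_{\inf}(P,z)=\inf\{D(P,Q):\operatorname{mean}(Q)>z\}.\tag{4.1}$$

For Bernoulli arms with $\mu^*<1$, we have $\mathrm{TV}_{\inf}(M_a,\mu^*)=\Delta_a$. Thus $\kappa_0$ is the number of suboptimal arms, whatever their gaps. With a unique best arm, Theorem 3.3 gives:

| Budget $\epsilon_t$ | Optimal regret |
|---|---|
| $1/\log(t+1)$ | $\frac{K-1}2\log^2T$ |
| $t^{-\alpha}$, $0<\alpha<1$ | $(K-1)\frac{1-\alpha}\alpha\,T^\alpha$ |
| $1/t$ | $(K-1)\,T/\log T$ |

No sequence of pure budgets decreasing to zero permits logarithmic regret on this class, since then $H_T/\log T\to\infty$.

Knowing the horizon makes a large difference here. Let $\epsilon_t=t^{-\alpha}$. A learner who knows $T$ can probe every user, uniformly over arms, until $E_t\ge\log^2T$. It can then commit to the best arm of the estimate in Lemma 3.1. Its regret is $O((\log T)^{2/(1-\alpha)})$ on each model, whereas no horizon-free policy achieves $o(T^\alpha)$ on all models.

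## 5 Conclusion and Future Work

To first order, a common privacy guarantee affects regret only through its worst-case loss. Decreasing pure budgets replace the round number by the accumulated budget $E_t$. In both cases, privacy enters the allocation program only through the divergence.

Our results are asymptotic. The libraries come from compactness, so we claim neither explicit lower-order terms nor computational efficiency. For a class that is not tame, the constant is attained at each model, but we do not claim that one policy attains it everywhere. Finite-time versions remain open, as do exact laws for Gaussian or approximate guarantees that tighten over time.

## References

- Alaggan, M.; Gambs, S.; Kermarrec, A.-M. 2016. Heterogeneous differential privacy. *J. Privacy and Confidentiality*.
- Awan, J.; Vadhan, S. 2023. Canonical noise distributions and private hypothesis tests. *Ann. Statist.*
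- Azize, A.; Basu, D. 2022. When privacy meets partial information. *NeurIPS*.
- Azize, A.; Basu, D. 2024. Concentrated differential privacy for bandits. *SaTML*.
- Azize, A.; Wu, Y.; Honda, J.; Orabona, F.; Ito, S.; Basu, D. 2025. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
- Burnetas, A.; Katehakis, M. 1996. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- Canonne, C.; Kamath, G.; McMillan, A.; Smith, A.; Ullman, J. 2019. The structure of optimal private tests for simple hypotheses. *STOC*.
- Chen, K.; Bian, J.; Wu, Y.; Tan, V. 2026. Asymptotically optimal best arm identification with fixed-budget under differential privacy. arXiv:2610.04600.
- Dong, J.; Roth, A.; Su, W. 2022. Gaussian differential privacy. *JRSS B*.
- Dong, K.; Ma, T. 2023. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
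- Graves, T.; Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- Huber, P. 1965. A robust version of the probability ratio test. *Ann. Math. Statist.*
- Jorgensen, Z.; Yu, T.; Cormode, G. 2015. Conservative or liberal? Personalized differential privacy. *ICDE*.
- Jourdan, M.; Azize, A. 2025. Optimal best arm identification under differential privacy. *NeurIPS*.
- Lai, T. L.; Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- McSherry, F.; Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Mishra, N.; Thakurta, A. 2015. (Nearly) optimal differentially private stochastic multi-arm bandits. *UAI*.
- Sajed, T.; Sheffet, O. 2019. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*.
- Shariff, R.; Sheffet, O. 2018. Differentially private contextual linear bandits. *NeurIPS*.
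- Tossou, A.; Dimitrakakis, C. 2016. Algorithms for differentially private multi-armed bandits. *AAAI*.
- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Wilkie, A. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*

## A Collected Proofs

### A.1 Proof of Lemma 2.1

For $0\le h\le\epsilon$ and any $R$,
$$Ph\le Rh+\epsilon\,\mathrm{TV}(P,R)\le\log Qe^h+\mathrm{KL}(R\|Q)+\epsilon\,\mathrm{TV}(P,R).$$

For the converse, let $p,q$ be densities with respect to $P+Q$, and put
$$\rho_s=\min\{\max\{p,sq\},se^\epsilon q\}.$$
Its integral is continuous in $s$, at most $1$ at $s=e^{-\epsilon}$, and at least $1$ at $s=1$. Choose $s$ in this range so that $\rho_s$ is the density of a law $R$.

Let $h=\log(\rho_s/(sq))$ where $q>0$, and $h=\epsilon$ elsewhere. Then $0\le h\le\epsilon$ and $Qe^h=1/s$, so $\mathrm{KL}(R\|Q)=Rh-\log Qe^h$. Also $h=\epsilon$ where $p>\rho_s$, and $h=0$ where $p<\rho_s$. Hence $Ph-Rh=\epsilon\,\mathrm{TV}(P,R)$, and both inequalities above are equalities.

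Finally, approximate $h$ in $L^1(P+Q)$ by nonnegative continuous functions with supremum below $\epsilon$. ∎

### A.2 Proof of Lemma 3.1

In regime (P), let $\beta=1$. In regime (G), let $e^\beta=2g(1/2)$. An output with pure privacy loss at most $\beta w_t$ for row $t$ is then private. This is immediate in (P). In (G), with $u=\Pr'(S)$, applying pure privacy to $S$ and its complement gives
$$\Pr(S)\le u+(e^\beta-1)\min\{u,1-u\}\le g(u).$$
The last step holds because $g(u)-u$ is concave and nonnegative.

Put $W=n\Lambda$ and
$$z_{a,i}=\min\Big\{1,\ W^{-1}\sum_tw_t\xi_{t,a}\chi_i(x_t)\Big\}.$$
Extend $\varrho$ to such arrays by identifying a model $Q$ with $(Q_a\chi_i)_{a,i}$. Fix a dense sequence $Q^1,Q^2,\dots$ in $\mathcal M$. Following McSherry and Talwar (2007), output $Q^j$ with probability proportional to
$$2^{-j}\exp(-\beta W\varrho(Q^j,z)/2).$$
Row $t$ changes each distance by at most $w_t/W$, so its privacy loss is at most $\beta w_t$.

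Let $\bar w=\sup_tw_t$. Before clipping, $z_{a,i}$ is a sum of independent terms in $[0,\bar w/W]$, with mean $M_a\chi_i$ and variance at most $\bar w/W$. Truncate the series defining $\varrho$ where its tail is at most $\sigma/16$. Bernstein's inequality for the remaining coordinates gives $\varrho(M,z)\le\sigma/8$, except with probability $C'_\sigma e^{-W/C'_\sigma}$.

By compactness, some initial segment $Q^1,\dots,Q^J$ is a $\sigma/8$-net. On the event above, one of its members is within $\sigma/4$ of $z$. Every model farther than $\sigma$ from $M$ is at least $7\sigma/8$ from $z$. Such a model is therefore output with probability at most $2^Je^{-\beta W\sigma/4}$. ∎

### A.3 Proof of Lemma 3.2

In regime (P), take $\phi(y)=e^y/(1+e^y)$. Both $\log\phi$ and $\log(1-\phi)$ are 1-Lipschitz, and $B'w_t\le\epsilon_t$.

In regime (G), we have $B'<\epsilon_g$. So there is $u_0\in(0,1)$ with $g(u)\ge e^{B'}u$ for all $u\le u_0$. Define
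$$u_i=u_0e^{B'i}\quad(i\le0),\qquad u_{i+1}=g(u_i)\quad(i\ge0),\qquad\phi(y)=u_{\lfloor y/B'\rfloor}.$$
Then $\phi(y)\le e^y$. Also $u_i\to1$, because $g$ is continuous and $g(u)>u$ on $(0,1)$.

For every integer $i$, we have $u_i\le u_{i+1}\le g(u_i)$. By (2.1), also $1-u_i\le g(1-u_{i+1})$. The other two privacy inequalities between coins of biases $u_i$ and $u_{i+1}$ follow from $g(u)\ge u$. Changing one row changes the index by at most one. ∎

### A.4 Proof of Lemma 3.3

Fix $M$ and an optimal arm $b$. We first construct a certificate that fits $M$. Slightly scaling up a near-optimal allocation gives $n$ with
$$\sum_an_a\Delta_a(M)<c_D(M)+1/k,\qquad\sum_an_aD(M_a,Q_a)>1\quad\text{for all }Q\in\mathcal C(M).$$

The set $\mathcal Q=\{Q\in\mathcal M:\Delta_b(Q)\ge1/k\}$ is compact. Each of its members either lies in $\mathcal C(M)$ or differs from $M$ on an optimal arm of $M$. Add $z\ge0$ to $n_a$ for every optimal arm of $M$, which leaves the cost unchanged. The sets $\{Q:\sum_an_aD(M_a,Q_a)>1\}$ are open, increase with $z$, and cover $\mathcal Q$. One finite $z$ therefore suffices. Fix it.

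For each $Q\in\mathcal Q$, formula (3.1) gives $h_a\in\mathcal H$ and $s_a>\psi_w(Q_a,h_a)$ such that $\sum_an_a(M_ah_a-s_a)>1$.

The map $(P,v)\mapsto\psi_v(P,h)$ is continuous. At $v=0$ this follows from Hoeffding's bound $0\le\psi_v(P,h)-Ph\le v\|h\|_\infty^2/8$. Hence (3.2) holds for this test on a neighbourhood of $Q$, for some $\tau>0$. Finitely many such neighbourhoods cover $\mathcal Q$. Their tests, with the smallest $\tau$, form a certificate that fits $M$.

Now consider the compact set $\{M\in\mathcal K_k:\Delta_b(M)=0\}$. On it, the conditions (3.3) are relatively open, because $c_D$ is lower semicontinuous. So finitely many certificates cover it. Do this for every $b$, and take $2\sigma_k$ below the Lebesgue numbers of these covers. Since $U_k(b,\hat M)$ has diameter at most $2\sigma_k$, one certificate fits all of it. ∎

### A.5 Proof of Theorem 3.2

**Existence of $\ell^*(k)$.** Fix $k$ and let $\ell\to\infty$. Condition (a) eventually holds. It implies that each block's mass is within $1$ of its length on the clock.

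The pilot has $n\Lambda\ge(\ell/k^2-1)/k$. By Lemma 3.1, its error exceeds $\sigma_k$ with probability tending to zero, uniformly in $M$.

Suppose the pilot is accurate, $M\in\mathcal K_k$ and $b$ is optimal. Then the chosen certificate fits $M$, so
$$\mathbb EY_i\ge\gamma_k(\ell/k-\ell/k^2-1)=(1+1/k)\theta-\gamma_k.$$
Each $Y_i$ has independent summands and variance at most $C_k\ell$, with $C_k$ independent of $M$. By Chebyshev's inequality, $\min_iY_i-\theta\to\infty$ in probability, uniformly in $M$. Since $\phi_k(+\infty)=1$, condition (b) eventually holds.

**The schedule.** Let $\ell_j,k_j,\theta_j,b_j$ be the values during epoch $j$. Since $\ell_j\ge k_j^3$, each epoch has length at least $1$. Hence $\ell_j\ge j$ and $k_j\to\infty$. Since $k_j$ is nondecreasing,
$$\theta_j\ge\ell_{j+2}/k_{j+2}=\ell_{j+3}-\ell_{j+2},\qquad\ell_{j+3}\le8\ell_j.\tag{A.1}$$

**Suboptimal candidates.** Fix any true model $Q$. Take $j$ so large that $1/k_j$ is below all its positive gaps.

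Consider a TEST epoch with a suboptimal candidate, and condition on everything through its pilot. If a certificate is chosen, (3.2) and (a) give an index $i$ such that
$$\int e^{w_t(h^i_a-s^i_a)}\,dQ_a\le1$$
for every arm and every round of the block. By independence, $\mathbb Ee^{Y_i}\le1$. The epoch therefore passes with probability at most $\mathbb Ee^{Y_i-\theta_j}\le e^{-\theta_j}$.

By continuity, there is $\sigma>0$ such that every optimal arm of every model within $\sigma$ of $Q$ is optimal for $Q$. A RESET in epoch $j$ has $n\Lambda\ge k_j\ell_j-k_j^2\ge k_j\ell_j/2$. By Lemma 3.1, it selects a suboptimal arm with conditional probability at most
$$\zeta_j=C_\sigma e^{-k_j\ell_j/(2C_\sigma)}.$$
By (A.1), $k_j\to\infty$ and $\ell_j\ge j$, the series $\sum_j\zeta_je^{\ell_{j+3}}$ converges.

Let $q_j$ be the probability that epoch $j$ is a TEST with a suboptimal candidate. Then $q_{j+1}\le e^{-\theta_j}q_j+\zeta_j$, so (A.1) gives
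$$q_{j+1}e^{\ell_{j+3}}\le q_je^{\ell_{j+2}}+\zeta_je^{\ell_{j+3}}.$$
Thus $q_j=O(e^{-\ell_{j+2}})$. Every round $t$ of epoch $j+1$ has $I_t\le\ell_{j+2}$, and so
$$\Pr_Q(b_{j+1}\text{ is suboptimal})\le q_j+\zeta_j=O(e^{-I_t}).\tag{A.2}$$
A round is probed with probability at most $p_t\log(1/p_t)$. This proves the second bound.

**Optimal candidates.** Let $M\in\mathcal S$. Take a round $t$ in an epoch $j$ so late that $M\in\mathcal K_{k_{j-1}}$, and write $k=k_j$. When $b_j$ is optimal, only probes cause regret. There are four cases.

- A pilot round contributes at most $Kp_t/k$.
- A test round after an accurate pilot contributes at most $\gamma_k(c_D(M)+1/k)p_t$, by (3.3).
- A test round after an inaccurate pilot contributes at most $N_kp_t/(kN_k)=p_t/k$, by (b).
- A RESET round costs at most $Kk^2p_t$. It requires the previous test, with the same optimal candidate, to have failed. By (b), this has probability at most $1/(K(k-1)^3)$.

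Since $k\to\infty$ and $\gamma_k\to1$, the total is at most $(c_D(M)+o(1))p_t$. Adding (A.2) proves the first bound. ∎

### A.6 Proof of Lemma 3.4 and a Consequence

Write $\pi(\mathbf a\|\mathbf x)=\prod_{t\le T}\pi(a_t\mid a_{<t},x_{<t})$. Apply privacy to a single arm sequence, changing one observation at a time. This gives
$$\pi(\mathbf a\|\mathbf x)\le\exp\Big(\sum_t\epsilon_t\mathbf 1\{x_t\ne y_t\}\Big)\,\pi(\mathbf a\|\mathbf y).$$

Let $R_{t,a}$ be the minimizer in Lemma 2.1 for $d_{\epsilon_t}(M_a,Q_a)$. Let $\Gamma_{t,a}$ be a maximal coupling of $M_a$ and $R_{t,a}$. Define two laws on $(\mathbf a,\mathbf x,\mathbf y)$:

- Under $\tilde P$, draw $(x_t,y_t)\sim\Gamma_{t,a_t}$ and show $x_t$ to the policy.
- Under $\tilde Q$, draw $y_t\sim Q_{a_t}$ and then $x_t\sim\Gamma_{t,a_t}(\cdot\mid y_t)$, and show $y_t$ to the policy.

Their marginals on arms are $\mathbb P_M^T$ and $\mathbb P_Q^T$, and
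$$\log\frac{d\tilde P}{d\tilde Q}\le\sum_t\Big(\epsilon_t\mathbf 1\{x_t\ne y_t\}+\log\frac{dR_{t,a_t}}{dQ_{a_t}}(y_t)\Big).$$
Under $\tilde P$, given $a_t=a$, the $t$-th term has mean $d_{\epsilon_t}(M_a,Q_a)$. Taking expectations and applying data processing proves the lemma. When all budgets are infinite, the statement is the usual chain rule for KL. ∎

Write $W_T(M)=\sum_{t\le T}w_tr_t(M)$.

**Lemma A.1.** Take a private policy in either regime. Let $u_T\to\infty$, and let $G_T$ be events determined by the first $T$ arms. Suppose that $\Pr_M(G_T)\to1$, and that $\Pr_Q(G_T)\le e^{-(1-o(1))u_T}$ for each $Q\in\mathcal C(M)$. Then
$$\liminf_TW_T(M)/u_T\ge c_D(M).$$

*Proof.* Suppose the limit inferior is finite. Pass to a subsequence that attains it and on which
$$u_T^{-1}\sum_{t\le T}w_t\Pr_M(a_t=a)\to n_a$$
for every suboptimal arm. Put $n_a=0$ for optimal arms. The limit inferior equals $\sum_an_a\Delta_a(M)$.

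Fix $Q\in\mathcal C(M)$ with all $D(M_a,Q_a)$ finite. In regime (P), Lemma 2.1 gives
$$d_{\epsilon_t}(M_a,Q_a)\le w_t\big(D(M_a,Q_a)+o(1)\big).$$
To see this, take the minimizer for $\epsilon$ if $\epsilon>0$, and $R=Q_a$ if $\epsilon=0$. In regime (G), the policy is $\epsilon_g$-DP, and the same bound holds with $\epsilon_t=\epsilon_g$.

Data processing gives
$$\mathrm{KL}(\mathbb P_M^T\|\mathbb P_Q^T)\ge\Pr_M(G_T)\log\frac1{\Pr_Q(G_T)}-\log2\ge(1-o(1))u_T.$$
Optimal arms contribute zero in Lemma 3.4, so $\sum_an_aD(M_a,Q_a)\ge1$.

Adding any positive number to all the $n_a$ also satisfies the constraints that have an infinite divergence. Letting that number tend to zero gives $\sum_an_a\Delta_a(M)\ge c_D(M)$. ∎

### A.7 Proof of Theorem 3.4

Let $I_t=\sum_{s\le t}\epsilon_sp_s$.

**Lower bounds.** Apply Lemma A.1 with $u_t=\log(1/p_t)$ and $G_t=\{a_t\text{ is optimal for }M\}$. Its hypotheses hold because every optimal arm of $M$ is suboptimal in each $Q\in\mathcal C(M)$.

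If $r_t(M)\le\kappa'p_t$ eventually, then $W_t(M)\le\kappa'I_t+O(1)$. Hence $\kappa_\epsilon(M)\le\kappa'/\lambda$ whenever $\lambda\in(0,\infty]$. This proves part 2 and the lower bound in part 1, which is trivial for $\lambda=0$.

**Upper bound.** If $\lambda<\infty$, then $I_t\to\infty$, and
$$\lambda_t=\sup_{s\ge t}\frac{\log(1/p_s)+\sqrt{I_s}}{I_s}$$
decreases to $\lambda$. Run Algorithm 1 with rates $\lambda_tp_t$. Its clock is at least $\lambda_tI_t\ge\log(1/p_t)+\sqrt{I_t}$, so the exponential terms in Theorem 3.2 are $o(p_t)$. That theorem gives $r_t(M)\le(\lambda\kappa_\epsilon(M)+o(1))p_t$ on $\mathcal S$, and $r_t(Q)\le p_t^{1-o(1)}$ on $\mathcal M$. ∎

### A.8 Proof of Theorem 3.3

For $t\ge2$,
$$\epsilon_t/E_t\le\log(E_t/E_{t-1})\le\epsilon_t/E_{t-1}.$$
The differences between the outer terms sum to at most $\epsilon_1/E_1=1$. Hence
$$\sum_{t\le T}\epsilon_t/E_t=\log E_T+O(1).\tag{A.3}$$
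Part 2 now follows from Theorem 3.4 with $p_t=1/E_t$ and $\lambda=1$.

For part 1, summation by parts gives
$$W_T=\sum_{t<T}(\epsilon_t-\epsilon_{t+1})R_t+\epsilon_TR_T.$$
The coefficients are nonnegative and sum to $\epsilon_1$. So, for any sequence $(v_t)$,
$$R_t\le\sum_{s\le t}v_s+C\ \text{ for all }t\quad\Longrightarrow\quad W_T\le\sum_{t\le T}\epsilon_tv_t+C\epsilon_1.\tag{A.4}$$
For $0<\eta<1$, we have $\sum_{t\le T}\epsilon_tE_t^{\eta-1}\le E_T^\eta/\eta$. Consistency therefore gives $W_T(Q)=O(E_T^\eta)$ for every $Q$.

Let $G_T$ be the event that optimal arms of $M$ are played in rounds of total budget at least $E_T/2$, among the first $T$. By Markov's inequality, $\Pr_M(G_T^c)=O(E_T^{\eta-1})$, and $\Pr_Q(G_T)=O(E_T^{\eta-1})$ for $Q\in\mathcal C(M)$. Since $\eta$ is arbitrary, Lemma A.1 yields
$$\liminf_TW_T(M)/\log E_T\ge\kappa_\epsilon(M).\tag{A.5}$$

If $\kappa'>\limsup_TR_T(M)/H_T$, then $R_t(M)\le\kappa'H_t+C$ for all $t$. By (A.3) and (A.4), $W_T(M)\le\kappa'\log E_T+O(1)$. So $\kappa'\ge\kappa_\epsilon(M)$.

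The final statement follows by taking $\mathcal S=\{M\}$ and summing part 2, since $H_T\to\infty$. ∎

### A.9 Proofs of Theorem 3.5 and Corollary 3.1

**Lower bounds.** Repeat the argument for (A.5) in regime (G), with $w_t=1$, $W_T=R_T$, and $T$ in place of $E_T$. A policy that protects whole individuals also protects single rows, so the bound applies to the corollary too.

**Upper bounds.** We prove the corollary; the theorem is the case $m=1$. Let $F(x)=\log x+\sqrt{\log x}$ for $x\ge1$. At the first visit of the $i$-th individual, set $p_t=F(i+1)-F(i)$. At return visits, set $p_t=0$. The schedule of Algorithm 1 then depends only on the count of first visits, so future arrivals need not be known.

At most one row of each individual is read. Theorem 3.1 therefore protects the whole individual.

Between $t/m$ and $t$ individuals have appeared by round $t$. Thus $F(t/m)\le I_t\le F(t+1)$ for $t\ge m$. It follows that $\sum_{t\le T}p_t=I_T\sim\log T$ and $\sum_te^{-I_t}<\infty$.

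Summing Theorem 3.2 gives $R_T(M)\le(c_{\epsilon_g}(M)+o(1))\log T$ on $\mathcal S$. It also gives $R_T(Q)=O(\log^2T)$ on $\mathcal M$, so the policy is consistent. ∎

### A.10 Proof of Lemma 4.1

**Case 1.** By (3.1) and the definition of $c_D$, the graph of $c_D$ is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$. This structure is o-minimal (Wilkie 1996). In an o-minimal structure, the domain of a definable function splits into finitely many locally closed cells, on each of which the function is continuous (van den Dries 1998, Chapter 3). A locally closed subset of Euclidean space is a countable union of compact sets. So $\mathcal M$ is tame.

**Case 2.** Alternatives that change one suboptimal arm impose $n_a\ge1/D_{\inf}(M_a,\mu^*)$, where $\inf\emptyset=\infty$. These constraints imply all the others, which proves (4.1).

Each term of (4.1) is nonnegative, so it is lower semicontinuous wherever it vanishes. It therefore suffices to show that $D_{\inf}$ is upper semicontinuous at every $(P,z)$ with $z<1$.

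Let $P_i\to P$ and $z_i\to z$, and fix $Q$ with mean above $z$. Couple $X\sim P$ and $X_i\sim P_i$ so that $\mathbb E|X_i-X|\to0$. Let $T_i$ be the conditional law of $X_i$ given $X$. Modify it to be the identity on a $P$-null set that carries the part of $Q$ singular to $P$.

The displacement $\int|y-x|\,T_i(x,dy)$ is bounded and tends to zero in $P$-probability. By the modification, it also tends to zero in $Q$-probability. Thus $QT_i$ has mean above $z_i$ for large $i$.

By Lemma 2.1 and data processing for TV and KL,
$$D_{\inf}(P_i,z_i)\le D(PT_i,QT_i)\le D(P,Q).$$
Taking the limit superior and then the infimum over $Q$ proves upper semicontinuity. So $c_D$ is lower semicontinuous on the compact set $\mathcal M$. ∎
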